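# Uniform Error of Principal Component Truncation for the Mean of Hölder Curves

Claude

*Autonomous unpublished manuscript*

*We study the supremum norm error made when the normalized mean of $n$ independent, identically distributed and fully observed curves is truncated to $K$ principal components. The centered curves lie in a fixed Hölder ball of order $s$. With the true eigenfunctions, the worst-case error has exact order $K^{-s}(\log K)^{1/2}+K^{1/2-s}n^{-\min(s,1/2)/(2s+1)}$. For $s<1/2$, a sequence $K_n\to\infty$ makes the error negligible for every such process if and only if $K_n=o(n^{2s/(1-4s^2)})$. Eigenfunctions of the sample covariance about the true mean behave differently. When $n$ exceeds a constant multiple of $K$, their worst-case error has exact order $K^{-s}(\log K)^{1/2}$ over symmetric processes, so they can outperform the true eigenfunctions. Without symmetry, and for $s<1/2$, the exact order is $n^{1/2-s}$.*

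**Keywords** Confidence band; Functional data; Infeasible estimator; Karhunen–Loève representation; Supremum norm.

**Mathematics Subject Classification** primary 62R10, 62H25; secondary 62G20, 60G12.

## 1. Introduction

Simultaneous inference for the mean of dense functional data usually rests on a comparison with the average $\bar m$ of the $n$ underlying trajectories, called the infeasible estimator. Cao et al. (2012) and Song et al. (2014) showed that spline and local linear estimators are uniformly within $o_p(n^{-1/2})$ of $\bar m$. They expand $\bar m$ in the rescaled eigenfunctions $\phi_k$ and assume

$$\sum_k\|\phi_k\|_\infty<\infty. \tag{1.1}$$

Under (1.1), the expansion may be cut after any number $K_n\to\infty$ of terms. The condition remains in use; see Cai and Hu (2024). Degras (2011) and Berger et al. (2023) assume Hölder continuous trajectories instead, and obtain the central limit theorem without an expansion.

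Our paper is motivated by two comments in Sec. 2 of Song et al. (2014). One regards Hölder continuity as the more restrictive assumption, and the other stresses the choice of the number of components. In fact, Hölder smoothness of order $s$ guarantees (1.1) only when $s>1$. We therefore ask: if the curves are only known to be Hölder smooth, after how many components may $\bar m$ be truncated, and does it matter whether the components are known or estimated?

Existing results do not answer this. With independent scores, the expansion of a continuous process converges uniformly (Itô and Nisio, 1968), but scores are in general only uncorrelated. The closest work is Steinwart (2019), who finds mean square truncation rates in Hilbert norms, some of which dominate the supremum norm. Takhanov (2022) bounds the uniform remainder of the covariance expansion. These quantities depend on the covariance alone, so they cannot distinguish a normalized mean from a single curve. Li and Hsing (2010), Zhou et al. (2022) and Holzmann and Wilk (2026) give uniform rates for individual estimated eigenfunctions, which is a different problem.

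We determine the worst-case uniform truncation error of $n^{1/2}(\bar m-m)$ for curves in a fixed Hölder ball. For $s<1/2$ and $2\le K\le n/C_0$, where $C_0$ depends only on $s$, its exact orders are as follows.

| Eigenfunctions | Symmetric processes | All processes |
|---|---|---|
| True | $K^{-s}\sqrt{\log K}+K^{1/2-s}n^{-s/(2s+1)}$ | $K^{-s}\sqrt{\log K}+K^{1/2-s}n^{-s/(2s+1)}$ |
| Sample, about the true mean | $K^{-s}\sqrt{\log K}$ | $n^{1/2-s}$ |

Thus one can keep too many components even when they are known exactly. Under symmetry, estimating them removes the difficulty.

The rest of the paper is arranged as follows. Section 2 contains the main results, and Sec. 3 the error decomposition behind them. Section 4 gives consequences for computing bands and tests. Section 5 presents the least favorable processes. Proofs are collected in the Appendix.

## 2. Model and Main Results

Let $\xi_1,\dots,\xi_n$ be independent and identically distributed (iid) random elements of $C[0,1]$ with mean $m$ and covariance $G$, and put $\eta_i=\xi_i-m$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\psi_k$ be the eigenvalues and orthonormal eigenfunctions of $G$, and let $\phi_k=\sqrt{\lambda_k}\psi_k$. Components with zero eigenvalue are omitted from all expansions and projections. The scores $\xi_{ik}=\lambda_k^{-1/2}\langle\eta_i,\psi_k\rangle$ are uncorrelated, with mean 0 and variance 1.

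With $\bar\xi_{\cdot k}=n^{-1}\sum_i\xi_{ik}$, the infeasible estimator and its truncation are

$$\bar m=n^{-1}\sum_{i=1}^n\xi_i,\qquad \bar m_K=m+\sum_{k\le K}\bar\xi_{\cdot k}\phi_k=m+\Pi_K(\bar m-m),$$

where $\Pi_K$ is the orthogonal projection onto $\psi_1,\dots,\psi_K$. Let $\tilde\Pi_K$ be the corresponding projection for the sample covariance about $m$,

$$\tilde G(x,x')=n^{-1}\sum_{i=1}^n\eta_i(x)\eta_i(x').$$

Ties among eigenvalues may be broken by any measurable rule depending only on the covariance in question. The two truncation errors are

$$\Delta_{n,K}=n^{1/2}\|\bar m-\bar m_K\|_\infty,\qquad \tilde\Delta_{n,K}=n^{1/2}\|(I-\tilde\Pi_K)(\bar m-m)\|_\infty .$$

Write $s=q+\beta$, with an integer $q\ge0$ and $\beta\in(0,1]$, and set

$$\|f\|_{q,\beta}=\max_{0\le j\le q}\|f^{(j)}\|_\infty+\sup_{x\ne x'}\frac{|f^{(q)}(x)-f^{(q)}(x')|}{|x-x'|^\beta}.$$

We use the following assumptions.

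(B1) *Almost surely, $\|\eta_i\|_{q,\beta}\le1$.*

(B2) *The curves $\eta_i$ and $-\eta_i$ have the same distribution.*

For $q=0$, (B1) is the Hölder condition of Degras (2011) with a bounded norm. Any other fixed bound can be reduced to 1 by scaling. Let $\mathcal P_s$ be the class of processes satisfying (B1), and $\mathcal P_s^0$ the subclass also satisfying (B2). Throughout, $c$ and $C$ are positive constants that depend only on $s$ and may change from line to line. The constant $C_0$ is sufficiently large and also depends only on $s$.

**Proposition 1.** *Condition (1.1) holds for every process in $\mathcal P_s$ if and only if $s>1$.*

Our first theorem does not require (1.1). Define

$$r_{n,K}=K^{-s}\sqrt{\log K}+K^{1/2-s}n^{-\theta},\qquad \theta=\frac{\min(s,1/2)}{2s+1}. \tag{2.1}$$

**Theorem 1.** *For all $s>0$, $n\ge1$ and $K\ge2$,*

$$c\,r_{n,K}\le\sup_{\mathcal P_s^0}E\Delta_{n,K}\le\sup_{\mathcal P_s}E\Delta_{n,K}\le C\,r_{n,K}.$$

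*Moreover, some process in $\mathcal P_s^0$ has $\lambda_K=4\lambda_{K+1}>0$ and $P(\Delta_{n,K}\ge c\,r_{n,K})\ge c$.*

**Corollary 1.** *Let $K_n\to\infty$. If $s\ge1/2$, then $E\Delta_{n,K_n}\to0$ uniformly over $\mathcal P_s$. If $s<1/2$, the same holds provided that*

$$K_n=o\big(n^{2s/(1-4s^2)}\big). \tag{2.2}$$

*If $s<1/2$ and (2.2) fails, there is a single process in $\mathcal P_s^0$, depending on the sequence $\{K_n\}$, for which $\Delta_{n,K_n}$ does not tend to zero in probability.*

**Remark 1.** At $n=1$, the rate (2.1) is of order $K^{1/2-s}$, and the factor $n^{-\theta}$ measures what averaging gains. Since $\theta\le1/4$, the gain is always slower than $n^{-1/2}$. The effect is not caused by a small eigenvalue gap at $K$. For $s=1/4$, condition (2.2) reads $K_n=o(n^{2/3})$.

We now turn to the sample eigenfunctions.

**Theorem 2.** *For all $s>0$, $n\ge1$ and $K\ge2$,*

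$$\sup_{\mathcal P_s^0}E\tilde\Delta_{n,K}\le CK^{-s}\sqrt{\log K}.$$

*If $n\ge C_0K$, the supremum is also at least $cK^{-s}\sqrt{\log K}$.*

**Remark 2.** For the process in the last part of Corollary 1, truncation with the sample eigenfunctions is asymptotically negligible, while truncation with the same number of true eigenfunctions is not. For every $s$, the sample eigenfunctions have the smaller worst-case order over $\mathcal P_s^0$ when $K/(n^{2\theta}\log K)\to\infty$.

**Theorem 3.** *Let $K\ge2$.*

*(a) For every $s>0$ and $n\ge C_0K$, some process in $\mathcal P_s$, depending on $n$ and $K$, has $P(\tilde\Delta_{n,K}\ge cn^{1/2-s})\ge1/2$.*

*(b) For every $n\ge1$,*

$$\sup_{\mathcal P_s}E\tilde\Delta_{n,K}\le\begin{cases}Cn^{1/2-s},&s<1/2,\\ C\{K^{1/2-s}+n^{(1-2s)/(4s+2)}\},&s>1/2.\end{cases}$$

**Remark 3.** If $K_n\to\infty$ and $K_n\le n/C_0$, it follows that $\sup_{\mathcal P_s}E\tilde\Delta_{n,K_n}\to0$ exactly when $s>1/2$. Theorem 3 gives the exact order for $s<1/2$. We do not claim the exact order for $s\ge1/2$. Theorems 2 and 3 concern $\tilde G$, and we make no corresponding claim for the covariance centered at $\bar m$.

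## 3. Decomposition

Put $R_i=(I-\Pi_K)\eta_i$, so that $\Delta_{n,K}=n^{-1/2}\|\sum_iR_i\|_\infty$. We may assume $\lambda_{K+1}>0$, since otherwise $R_i=0$. Noting that $\lambda_{K+1}\le1$ under (B1), define

$$J=n^{1/(2s+1)},\quad t=\Big\lfloor\min\big(KJ,\ \lambda_{K+1}^{-1/(2s+1)}\big)\Big\rfloor,\quad \mu=t^{-2s-1},\quad \tau=t^{1/2}J^s. \tag{3.1}$$

Then $\lambda_{K+1}\le\mu$. We measure the leverage of the $i$th curve by

$$D_i=\Big(1+\sum_{k\le K}\xi_{ik}^2+\mu^{-1}\|R_i\|_2^2\Big)^{1/2}.$$

This is a regularized Mahalanobis distance, of the kind underlying the effective dimension of Caponnetto and De Vito (2007). With $R_i'=R_i1(D_i\le\tau)$ and $R_i''=R_i1(D_i>\tau)$, we have

$$\sum_iR_i=\sum_i(R_i'-ER_i')+\sum_i(R_i''-ER_i''). \tag{3.2}$$

The curves are bounded, but their leverages need not be. Smoothness gives the following tail bound, which produces the exponent $\theta$. Let $\nu=2+1/s$.

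**Proposition 2.** *Under (B1), $\ nP(D_1>y)\le C\max\{(\tau/y)^2,(\tau/y)^\nu\}$ for all $y>0$.*

We pass from functions to coefficients with the bases of Alpert (1993). Let $V_u$ be the space of piecewise polynomials of degree at most $q$ on $u$ equal cells of $[0,1]$, and $S_u$ the orthogonal projection onto it. Given any integer $t\ge1$, put $u_l=2^lt$. Let $\mathcal E_0$ be an orthonormal basis of $V_t$ with $q+1$ functions supported on each cell. For $l\ge1$, let $\mathcal E_l$ be an orthonormal basis of $V_{u_l}\ominus V_{u_{l-1}}$ with $q+1$ functions supported on each cell of length $1/u_{l-1}$.

**Proposition 3.** *Under (B1), with $t$ as in (3.1), for every $l\ge0$,*

$$\Big(\sum_{e\in\mathcal E_l}\big|u_l^{1/2}\langle R_i,e\rangle\big|^{2\nu}\Big)^{1/(2\nu)}\le C2^{-ls/2}t^{-s}D_i .$$

*In particular, $\|R_i\|_\infty\le Ct^{-s}D_i$.*

Hence a remainder has only a few large coefficients. This is why the second term of (2.1) carries no logarithm.

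The next two propositions serve for the sample eigenfunctions.

**Proposition 4.** *Let $\eta$ be a random function with $\|\eta\|_{q,\beta}\le1$, centered or not. Let $R$ be its remainder after projection onto the first $K\ge2$ eigenfunctions of $E\{\eta(x)\eta(x')\}$. If a continuous random function $W$ satisfies*

$$E\exp\langle W,f\rangle\le\exp\{E\langle R,f\rangle^2/2\}\quad\text{for all }f\in L^2[0,1],$$

*then $E\|W\|_\infty\le CK^{-s}\sqrt{\log K}$.*

**Proposition 5.** *Assume (B1), let $n\ge2$, and put $Z=n^{1/2}(\bar m-m)$. For any integer $t\ge1$, the statistic $F_t=\langle Z,(\tilde G+t^{-2s-1}I)^{-1}Z\rangle^{1/2}$ satisfies*

$$EF_t^2\le C\Big(t+n^{-1}t^{2s+1}\sum_{k\le t}k^{-2s}\Big).$$

## 4. Implementation

Song et al. (2014) obtain the critical value of their band by simulating a series $\sum_kZ_k\phi_k$ with independent standard normal $Z_k$. Proposition 4 applies to every block $\sum_{K<k\le K'}Z_k\phi_k$. Under (B1), the series therefore converges in mean in $C[0,1]$, and

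$$E\Big\|\sum_{k>K}Z_k\phi_k\Big\|_\infty\le CK^{-s}\sqrt{\log K}.$$

The simulation thus needs neither (1.1) nor an upper limit on $K$. Restriction (2.2) arises only when the data themselves are projected.

For testing $H_0:m=m_0$ from fully observed curves, $\tilde G$ and $\tilde\Pi_K$ can be computed with $m_0$ in place of $m$. Suppose that $H_0$, (B1) and (B2) hold and that $\inf_xG(x,x)>0$. By Theorem 2 and the law of large numbers in $C[0,1]$, the statistic

$$\sup_x n^{1/2}\big|\tilde\Pi_{K_n}(\bar m-m_0)(x)\big|\,\tilde G(x,x)^{-1/2}$$

differs from its untruncated version by $o_p(1)$, for every $K_n\to\infty$. Assumption (B2) holds, for example, for differences of exchangeable pairs of curves.

## 5. Examples

The lower bounds come from three explicit processes. Take a compactly supported orthonormal wavelet of class $C^{q+1}$ (Daubechies, 1992). After an integer translation and a dyadic dilation it becomes a function $b$ supported in $[0,1]$, with $\|b\|_2=1$. The functions

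$$b_{u,l}(x)=(8u)^{1/2}b(8ux-l+1),\qquad u\in\{1,4,16,\dots\},\quad 1\le l\le8u,$$

belong to the wavelet basis, so they are orthonormal. Since $\|b_{u,l}\|_1\le u^{-1/2}$,

$$\|f\|_\infty\ge u^{1/2}|\langle f,b_{u,l}\rangle|. \tag{5.1}$$

If $|a_{u,l}|\le7$, then $f_u=u^{-s-1/2}\sum_la_{u,l}b_{u,l}$ satisfies $\|f_u^{(j)}\|_\infty\le Cu^{j-s}$ for $j\le q+1$. Therefore

$$|f_u^{(q)}(x)-f_u^{(q)}(x')|\le C\min(u^{-\beta},u^{1-\beta}|x-x'|).$$

We can thus fix $c_0>0$ such that $\|c_0\sum_uf_u\|_{q,\beta}\le1$ whenever the sum has at most two terms. If $s<1$, summing two geometric series shows that any number of terms may be allowed.

Below, $K_0$ is the largest power of 4 not exceeding $K$, and the $\epsilon_l$ are independent uniform random signs. Separately specified random ingredients are independent.

**Example 1 (the logarithmic term).** Let $b_l=b_{K_0,l}$ and $a=c_0K_0^{-s-1/2}$. With probability $1/2$ each, let

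$$\eta=2a\sum_{l\le K}\epsilon_lb_l\qquad\text{or}\qquad\eta=a\sum_{K<l\le2K}\epsilon_lb_l .$$

This process belongs to $\mathcal P_s^0$ and has $\lambda_K=4\lambda_{K+1}$.

**Example 2 (rare curves with spiked projections).** Let $L=4^j$ and $t\ge L$ be powers of 4, with $L\le K\le4t$. Put $\mu=t^{-2s-1}$ and $p=(L/t)^{2s+1}$.

The $4\times4$ matrix $O_1=\mathbf 1\mathbf 1^T/2-I$ is symmetric and orthogonal, with entries $\pm1/2$. It maps each of the eight sign vectors having an even number of minus signs to itself or its negative. Let $O=O_1^{\otimes j}$. Let $\sigma\in\{\pm1\}^L$ be a random sign times the tensor product of $j$ independent uniform choices among these eight vectors. Then $E\sigma\sigma^T=I$ and $O\sigma=\pm\sigma$.

Put $b_l=b_{t,l}$ for $l\le4t$, and $g_k=\sum_{l\le L}O_{kl}b_{L,4L+l}$ for $k\le L$. These functions are orthonormal. Let $U$ be uniform on $\{1,\dots,L\}$, and let $\omega$ equal $\pm1$ with probability $p/2$ each and 0 otherwise. Define

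$$\eta/c_0=\sqrt\mu\sum_{l\le L}\sigma_l(5b_l+3g_l)+4\omega L^{-s}g_U+\sqrt{40\mu}\sum_{L<l\le K}\epsilon_lb_l. \tag{5.2}$$

On the right, each $b_l$ has a coefficient of size at most $7t^{-s-1/2}$. Since $O\sigma=\pm\sigma$, each $b_{L,4L+l}$ has a coefficient of size at most $3\sqrt\mu+4L^{-s-1/2}\le7L^{-s-1/2}$. So the process belongs to $\mathcal P_s^0$.

Its covariance is block diagonal. On the plane spanned by $b_l$ and $g_l$ it equals

$$c_0^2\mu\begin{pmatrix}25&15\\15&25\end{pmatrix}.$$

The nonzero eigenvalues are therefore $40c_0^2\mu$, with multiplicity $K$, and $10c_0^2\mu$, with eigenfunctions $(b_l-g_l)/\sqrt2$, $l\le L$. Hence

$$(I-\Pi_K)\eta=c_0\sum_{l\le L}\big\{\sqrt\mu\,\sigma_l-2\omega L^{-s}1(U=l)\big\}(b_l-g_l). \tag{5.3}$$

The projection turns part of the rare, spread-out curve $g_U$ into the narrow spike $b_U$.

**Example 3 (skewness).** Let $t\ge n\ge K$, with $t$ a power of 4, and let $b_l=b_{t,l}$. For $y$ uniform on $\{-1,0,1\}$, put

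$$\eta=c_0t^{-s-1/2}\Big\{yb_K+2\cdot1(y=0)\sum_{l<K}\epsilon_lb_l+\Big(\frac n{3t}\Big)^{1/2}1(y=1)\sum_{K<l\le K+t}\epsilon_lb_l\Big\}.$$

This process is centered and belongs to $\mathcal P_s$. Curves with $y=1$ oscillate more than those with $y=-1$, so the sample projection weights the two groups unequally.

## Appendix

### A.1. Preliminaries

Given an integer $t\ge1$, write $|f|_l=u_l^{1/2}\max_{e\in\mathcal E_l}|\langle f,e\rangle|$. The set $\mathcal E_l$ has at most $Cu_l$ elements.

**Lemma A.1.** *(a) For every real $L>0$ there is a subspace of dimension at most $CL$ whose $L^2$ distance from each $f$ with $\|f\|_{q,\beta}\le1$ is at most $L^{-s}$.*

*(b) For continuous $f$,*

$$\|S_tf\|_\infty\le C|f|_0\le Ct^{1/2}\|f\|_2,\qquad \|f-S_tf\|_\infty\le C\sum_{l\ge1}|f|_l .$$

*Also $|f|_l\le Cu_l^{-s}\|f\|_{q,\beta}$ for $l\ge1$, so that $\|f-S_tf\|_\infty\le Ct^{-s}\|f\|_{q,\beta}$.*

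*Proof.* On a cell of length $1/u$, $f$ differs from a Taylor polynomial of degree $q$ by at most $u^{-s}\|f\|_{q,\beta}$. For (a), take $V_{\lceil L\rceil}$ if $L\ge1$, and $\{0\}$ otherwise.

For (b), equivalence of norms on polynomials gives $\|e\|_\infty\le Cu_l^{1/2}$ for $e\in\mathcal E_l$. At most $q+1$ members of $\mathcal E_l$ are nonzero at any point, and $S_uf\to f$ uniformly. This proves the display. For $l\ge1$, each $e\in\mathcal E_l$ is orthogonal to polynomials of degree at most $q$ and has $\|e\|_1\le(2/u_l)^{1/2}$. The Taylor bound gives the last assertion. □

Part (b) of the next lemma is a classical type of estimate; compare Kühn (1987).

**Lemma A.2.** *Let $\eta$ and $R$ be as in Proposition 4, and let $\lambda_k$, $\psi_k$, $\phi_k$ belong to the kernel $E\{\eta(x)\eta(x')\}$.*

*(a) Every finite sum satisfies $\|\sum_ka_k\phi_k\|_{q,\beta}\le(\sum_ka_k^2)^{1/2}$.*

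*(b) $\lambda_k\le Ck^{-2s-1}$.*

*(c) If $\lambda_{K+1}\le Ct^{-2s-1}$, then $u_lE\langle R,e\rangle^2\le Cu_l^{-2s}$ for all $l\ge0$ and $e\in\mathcal E_l$.*

*Proof.* (a) The variables $\zeta_k=\lambda_k^{-1/2}\langle\eta,\psi_k\rangle$ are orthonormal in $L^2(P)$, and $\phi_k=E(\zeta_k\eta)$. The Hölder ball is closed, convex and symmetric in $C[0,1]$. So the norm in question is at most $E|\sum_ka_k\zeta_k|\le(\sum_ka_k^2)^{1/2}$.

(b) The $L^2$ optimality of principal components gives

$$\sum_{k>(q+1)u}\lambda_k\le E\|\eta-S_u\eta\|_2^2\le u^{-2s}.$$

Hence $\lambda_{2(q+1)u}\le u^{-2s-1}$ for all integers $u\ge1$. Together with monotonicity and $\lambda_1\le1$, this proves (b).

(c) We have $E\langle R,e\rangle^2=\sum_{k>K}\lambda_k\langle\psi_k,e\rangle^2$. For $l=0$, bound this by $\lambda_{K+1}$. For $l\ge1$, bound it by $E\langle\eta,e\rangle^2$ and use Lemma A.1(b). □

**Lemma A.3.** *Let $X_1,\dots,X_n$ be independent centered random vectors in $\mathbb R^M$, and let $r>2$. Put $v^2=\max_j\sum_iEX_{ij}^2$ and $B^r=\sum_{i,j}E|X_{ij}|^r$. Then*

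$$E\max_j\Big|\sum_iX_{ij}\Big|\le C_r\big\{v\sqrt{\log(2M)}+B\big\}.$$

*Proof.* The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) states that, with constants depending only on $r$,

$$P\Big(\Big|\sum_iX_{ij}\Big|>y\Big)\le C_ry^{-r}\sum_iE|X_{ij}|^r+2\exp(-c_ry^2/v^2).$$

Thus the maximum exceeds $y$ with probability at most $\min\{1,C_r(B/y)^r\}+\min\{1,2M\exp(-c_ry^2/v^2)\}$. Integrate over $y$. □

**Lemma A.4.** *[A consequence of Theorem 4.6.1 of Vershynin (2018)] For each $\delta\in(0,1)$ there is $C_\delta\ge1$ such that an $N\times k$ matrix $\Xi$ of independent random signs with $N\ge C_\delta k$ satisfies $\|N^{-1}\Xi^T\Xi-I\|_{\rm op}\le\delta$ with probability at least $1-\delta$.*

### A.2. Proof of Proposition 1

Lemma A.1(b) with $t=k$ and Lemma A.2 give

$$\|\phi_k\|_\infty\le C\{(k\lambda_k)^{1/2}+k^{-s}\}\le Ck^{-s}.$$

This proves (1.1) for $s>1$.

For $s\le1$, choose the level $u=4^j$, $j\ge1$, with probability $6/(\pi j)^2$, and set $\eta=c_0u^{-s-1/2}\sum_{l\le u}a_{u,l}\epsilon_lb_{u,l}$. Take the constants $a_{u,l}\in[1/2,1]$ so that all positive eigenvalues are distinct. The eigenfunctions are then these $b_{u,l}$. By (5.1), $\sum_k\|\phi_k\|_\infty\ge c\sum_jj^{-1}4^{j(1-s)}=\infty$. □

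### A.3. Proof of Propositions 2, 3 and 4

*Proof of Proposition 2.* Let $A$ be the operator that multiplies $\psi_k$ by $\max(\lambda_k,\mu)^{-1/2}$ and the null space of $G$ by $\mu^{-1/2}$. Then $\|A\|_{\rm op}\le\mu^{-1/2}$, and $E\langle A\eta_1,f\rangle^2\le\|f\|_2^2$ for all $f$.

Given $y>0$, put $L=t(2t^{1/2}/y)^{1/s}$, and let $V$ be the subspace in Lemma A.1(a). The distance from $A\eta_1$ to $AV$ is at most $\mu^{-1/2}L^{-s}=y/2$. The orthogonal projection of $A\eta_1$ onto $AV$ has mean squared norm at most $\dim V\le CL$. Markov's inequality gives

$$P(\|A\eta_1\|_2>y)\le CL/y^2\le C(t^{1/2}/y)^\nu=Cn^{-1}(\tau/y)^\nu. \tag{A.1}$$

Since $\lambda_{K+1}\le\mu$, we have $\mu^{-1}\|R_1\|_2^2\le\|A\eta_1\|_2^2$. For the leading scores there are two cases.

If the minimum in (3.1) is attained by its second entry, then $\lambda_K\ge(2t)^{-2s-1}\ge c\mu$. Hence $\sum_{k\le K}\xi_{1k}^2\le C\|A\eta_1\|_2^2$, and (A.1) applies again.

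Otherwise $t\ge KJ/2$, so $nK=J^{2s+1}K\le2\tau^2$. Markov's inequality then gives $nP(\sum_{k\le K}\xi_{1k}^2>y^2)\le2(\tau/y)^2$.

These bounds prove the claim for $y>2$. For $y\le2$ it is trivial, because $\tau^\nu\ge n$. □

*Proof of Proposition 3.* Let $x=(u_l^{1/2}\langle R_i,e\rangle)_{e\in\mathcal E_l}$. Bessel's inequality gives

$$\|x\|_2\le u_l^{1/2}\|R_i\|_2\le2^{l/2}t^{-s}D_i.$$

By Lemma A.2(a), $\|R_i\|_{q,\beta}\le1+(\sum_{k\le K}\xi_{ik}^2)^{1/2}\le2D_i$. Lemma A.1(b) therefore gives $\|x\|_\infty\le C2^{-ls}t^{-s}D_i$ for $l\ge1$. For $l=0$, the same bound follows from the display.

Now use $\|x\|_{2\nu}\le\|x\|_2^{1/\nu}\|x\|_\infty^{1-1/\nu}$ and the identity $1/(2\nu)-s(1-1/\nu)=-s/2$. The bound on $\|R_i\|_\infty$ follows by summing over $l$ in Lemma A.1(b). □

*Proof of Proposition 4.* Take $t=K$. By Lemma A.2(b) and (c), each $u_l^{1/2}\langle W,e\rangle$, $e\in\mathcal E_l$, is sub-Gaussian with variance parameter at most $Cu_l^{-2s}$. Hence $E|W|_l\le Cu_l^{-s}\sqrt{\log(2u_l)}$. Sum over $l$ and use Lemma A.1(b). □

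### A.4. Proof of Proposition 5

We first prove a deterministic bound, by a determinant argument in the spirit of DeVore et al. (2013). Put $\rho=nt^{-2s-1}$. For $N\le n$ functions $f_i$ with $\|f_i\|_{q,\beta}\le1$, let

$$a_i=\Big\langle f_i,\Big(\rho I+\sum_{j\ne i}f_j\otimes f_j\Big)^{-1}f_i\Big\rangle,$$

and relabel so that $a_1\ge\dots\ge a_N$.

Form $I+\rho^{-1}\sum_{i\le k}f_i\otimes f_i$ by adding one term at a time. The $i$th term multiplies the determinant by

$$1+\Big\langle f_i,\Big(\rho I+\sum_{j<i}f_j\otimes f_j\Big)^{-1}f_i\Big\rangle\ge1+a_i.$$

Applying Lemma A.2(b) to the uniform distribution on $f_1,\dots,f_k$, we obtain

$$\sum_{i\le k}\log(1+a_i)\le\sum_{j\le k}\log(1+Ck\rho^{-1}j^{-2s-1}). \tag{A.2}$$

For $k=N$, the right side is at most $\sum_{j\ge1}\log\{1+C(t/j)^{2s+1}\}\le Ct$. So the $a_i$ not exceeding 1 have sum at most $Ct$, and at most $Ct$ of the $a_i$ exceed 1.

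For general $k$, the $j$th term on the right of (A.2) is at most $\log(1+C\rho^{-1}k^{-2s})+(2s+1)\log(k/j)$. The left side is at least $k\log(1+a_k)$, and $\sum_{j\le k}\log(k/j)\le k$. Thus $a_k\le C(1+\rho^{-1}k^{-2s})$. Combining these facts,

$$\sum_{i\le N}a_i\le C\Big(t+\rho^{-1}\sum_{k\le t}k^{-2s}\Big). \tag{A.3}$$

Now split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. For part $j$, put $\Sigma_j=\sum\eta_i$ and $B_j=\rho I+\sum\eta_i\otimes\eta_i$. Since $n\tilde G+\rho I$ dominates both $B_1$ and $B_2$,

$$F_t^2\le2\langle\Sigma_1,B_2^{-1}\Sigma_1\rangle+2\langle\Sigma_2,B_1^{-1}\Sigma_2\rangle.$$

The parts are independent and the curves are centered. Hence the first inner product has expectation $n_1E\langle\eta_1,B_2^{-1}\eta_1\rangle$, where $\eta_1$ is in the first part. By exchangeability this equals $(n_1/N)E\sum_{i\le N}a_i$, computed for $N=n_2+1$ iid curves. Apply (A.3), and treat the second inner product in the same way. □

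### A.5. Proof of Theorem 1

*Upper bound.* Integrating the tail bound in Proposition 2 gives

$$nE\{D_11(D_1>\tau)\}\le C\tau,\qquad nE\{D_1^{2\nu}1(D_1\le\tau)\}\le C\tau^{2\nu}. \tag{A.4}$$

By Proposition 3 and (A.4), the second sum on the right of (3.2) has expected supremum norm at most $2nE\|R_1''\|_\infty\le Ct^{-s}\tau$.

For the first sum, apply Lemma A.3 with $r=2\nu$ to the vectors $(u_l^{1/2}\langle R_i'-ER_i',e\rangle)_{e\in\mathcal E_l}$. Lemma A.2(c) gives $v\le Cn^{1/2}u_l^{-s}$. Centering increases $r$th moments by at most the factor $2^r$, so Proposition 3 and (A.4) give $B\le C2^{-ls/2}t^{-s}\tau$. Summing over $l$ by Lemma A.1(b), and using $n^{1/2}=J^{s+1/2}$, we find

$$E\Delta_{n,K}\le C\big\{t^{-s}\sqrt{\log(2t)}+t^{1/2-s}J^{-1/2}\big\}.$$

By (3.1) and Lemma A.2(b), $cK\le t\le KJ$. The first term is therefore at most $CK^{-s}\sqrt{\log K}$. The second is at most $CK^{1/2-s}J^{-1/2}$ if $s\ge1/2$, and at most $CK^{1/2-s}J^{-s}$ if $s<1/2$. This is the required bound.

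*Lower bound, first term.* Suppose $n\ge C_0K$, and use Example 1. Let $n'$ be the number of curves of the second kind. For large $C_0$, the event $0.4n\le n'\le0.6n$ has probability at least $1/2$. Condition on the kinds of all curves, and assume this event.

The $K$ variables $K_0^{1/2}\langle\sum_iR_i,b_l\rangle$, $K<l\le2K$, are independent. Each is $c_0K_0^{-s}$ times a sum of $n'$ signs. There is an absolute $c_1>0$ such that the standard normal tail satisfies $1-\Phi(y)\ge2c_1e^{-2y^2}$ for $y\ge0$. By the Berry–Esseen theorem, each sum of signs exceeds $\frac12(n'\log K)^{1/2}$ with probability at least

$$2c_1K^{-1/2}-(n')^{-1/2}\ge c_1K^{-1/2},$$

provided that $C_0$ is large. By independence and (5.1),

$$P\big(\Delta_{n,K}\ge cK^{-s}\sqrt{\log K}\ \big|\ \text{kinds}\big)\ge1-e^{-c_1}. \tag{A.5}$$

*Lower bound, second term.* Consider Example 2 with $t/L\le J$, so that $np\ge1$. With probability at least $1-e^{-1}$, some $\omega_i$ is nonzero. Let $i_0$ be the first such index, and condition on everything except the sign of $\omega_{i_0}$.

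By (5.3), $t^{1/2}\langle\sum_iR_i,b_{U_{i_0}}\rangle$ is then a fixed number plus or minus $2c_0t^{1/2}L^{-s}$, the two signs being equally likely. For at least one sign, its absolute value is at least $2c_0t^{1/2}L^{-s}$. By (5.1),

$$P\big\{\Delta_{n,K}\ge2c_0(t/n)^{1/2}L^{-s}\big\}\ge(1-e^{-1})/2. \tag{A.6}$$

Let $J_0$ be the largest power of 4 not exceeding $J$. If $s\le1/2$, take $L=K_0$ and $t=K_0J_0$. If $s>1/2$ and $J_0\le K_0$, take $t=K_0$ and $L=K_0/J_0$. In both cases $L\le K\le4t$, and the threshold in (A.6) is at least $cK^{1/2-s}n^{-\theta}$.

*Combining the bounds.* In the two cases just treated, use the better of (A.5) and (A.6) when $n\ge C_0K$. When $n<C_0K$, we have $K^{1/2}n^{-\theta}\ge cK^{1/4}\ge c\sqrt{\log K}$, so (A.6) alone suffices.

It remains to consider $s>1/2$ and $J_0>K_0$. Then $K<J$, so the second term of $r_{n,K}$ is at most $K^{-s}$. If $n\ge C_0K$, (A.5) suffices. Otherwise $K^{2s+1}<n<C_0K$, so $n$ and $K$ are bounded by a constant, and (A.6) with $L=t=K_0$ suffices.

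Both examples are symmetric and have $\lambda_K=4\lambda_{K+1}>0$. □

### A.6. Proof of Corollary 1

The convergence statements follow from Theorem 1. Suppose that $s<1/2$ and that, for some $a>0$, we have $K_n\ge an^{2s/(1-4s^2)}$ for infinitely many $n$.

We choose $n_1<n_2<\cdots$ among these indices, together with processes of the form (5.2) having parameters $(L_j,t_j,k_j)$ in place of $(L,t,K)$. Let $d_j=\sum_{i<j}(k_i+L_i)$ be the total rank of the earlier processes, and put $t_0=0$. Take $n_j$ so large that

- $k_j=K_{n_j}-d_j$ is at least $K_{n_j}/2$, and
- the largest power of 4 not exceeding $k_j$, denoted by $L_j$, exceeds $t_{j-1}$.

Let $t_j/L_j$ be the largest power of 4 not exceeding $n_j^{1/(2s+1)}$.

Let $\eta$ be the sum of these processes, taken independent. They use different wavelet levels and $s<1$, so $\eta$ belongs to $\mathcal P_s^0$ by the choice of $c_0$. The summands lie in mutually orthogonal subspaces.

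Since $t_j\ge4t_{j-1}$, we have $40t_j^{-2s-1}<10t_{j-1}^{-2s-1}$ for $j\ge2$. The eigenvalues are therefore ordered summand by summand. The first $K_{n_j}$ eigenfunctions span the subspaces of the first $j-1$ summands and the upper eigenspace of the $j$th.

Later summands are orthogonal to every $b_{t_j,l}$, so the proof of (A.6) applies unchanged. For every $j$ it gives

$$P\big(\Delta_{n_j,K_{n_j}}\ge ca^{1/2-s}\big)\ge(1-e^{-1})/2. \qquad\square$$

### A.7. Proof of Theorem 2

We use the conditioning argument of Efron (1969). Under (B2), multiplying the $\eta_i$ by independent random signs $\epsilon_i$ preserves their joint law. It also leaves $\tilde G$ and $\tilde\Pi_K$ unchanged. Hence $\tilde\Delta_{n,K}$ has the law of $\|W\|_\infty$, where

$$W=n^{-1/2}\sum_i\epsilon_i\tilde R_i,\qquad\tilde R_i=(I-\tilde\Pi_K)\eta_i.$$

Given the curves, the expectation of $\exp\langle W,f\rangle$ is at most $\exp\{\sum_i\langle\tilde R_i,f\rangle^2/(2n)\}$. Proposition 4, applied to the empirical distribution of $\eta_1,\dots,\eta_n$, gives the upper bound.

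For the lower bound, use Example 1 and condition as in (A.5). The covariance $\tilde G$ is block diagonal with respect to the spans of $\{b_l:l\le K\}$ and $\{b_l:K<l\le2K\}$. Take $\delta=(1-e^{-c_1})/4$ and $C_0$ large, and apply Lemma A.4 to each block.

With conditional probability at least $1-2\delta$, the eigenvalues of the first block are at least $1.6(1-\delta)a^2$, and those of the second are at most $0.6(1+\delta)a^2$. Then $\tilde\Pi_K=\Pi_K$. So (A.5) holds for $\tilde\Delta_{n,K}$ with its right side halved. □

### A.8. Proof of Theorem 3

*Part (a).* Fix a small absolute constant $\delta>0$. Use Example 3, with $t$ the least power of 4 satisfying $t\ge C_\delta n$. Write $\eta_i=c_0t^{-s-1/2}\sum_lX_{il}b_l$. The $K$th column of $X$ is $\mathbf y=(y_1,\dots,y_n)^T$.

Let $Q$ be the projection onto the $K$ leading eigenvectors of $M=3XX^T/n$. When the $K$th and $(K+1)$th eigenvalues of $M$ differ, the singular value decomposition of $X$ and (5.1) give

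$$\tilde\Delta_{n,K}\ge c_0t^{-s}n^{-1/2}\,|\mathbf y^T(I-Q)\mathbf 1|. \tag{A.7}$$

Let $n_-$, $n_0$ and $n_+$ be the numbers of curves with $y_i=-1$, $0$ and $1$. For large $C_0$, the following events hold together with probability at least $1-3\delta$.

- Each of $3n_-/n$, $3n_0/n$ and $3n_+/n$ is within $\delta$ of 1.
- The conclusion of Lemma A.4 holds for the $n_0\times(K-1)$ sign matrix of the group $y_i=0$.
- It also holds for the $t\times n_+$ sign matrix of the group $y_i=1$.

Assume these events. The matrix $M$ is block diagonal with respect to $\{i:y_i=0\}$ and its complement. The first block has exactly $K-1$ nonzero eigenvalues, each at least $4(1-\delta)^2$.

Let $w_+$ and $w_-$ be the indicator vectors of the groups $y_i=1$ and $y_i=-1$, normalized to unit length. The second block is within $O(\delta)$, in operator norm, of

$$M_0=(w_+-w_-)(w_+-w_-)^T+\operatorname{diag}\{1(y_i=1)\}.$$

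Here and below, the constants in $O(\delta)$ are absolute. On the span of $w_+$ and $w_-$, $M_0$ has the matrix

$$\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.$$

Thus the largest eigenvalue of $M_0$ is $(3+\sqrt5)/2$, and all its other eigenvalues are at most 1. Its leading unit eigenvector is $v_0=\alpha_+w_++\alpha_-w_-$, with $\alpha_+^2-\alpha_-^2=1/\sqrt5$.

Because of this fixed gap, the second block has a leading unit eigenvector $v=v_0+O(\delta)$. For small $\delta$, the range of $Q$ is uniquely determined, and is spanned by $v$ and the $K-1$ leading eigenvectors of the first block. Since $\mathbf y$ vanishes on the first block,

$$\frac3n\mathbf y^TQ\mathbf 1=\langle v_0,w_+-w_-\rangle\langle v_0,w_++w_-\rangle+O(\delta)=\frac1{\sqrt5}+O(\delta).$$

Also $3\mathbf y^T\mathbf 1/n=O(\delta)$. For sufficiently small $\delta\le1/6$, (A.7) gives $\tilde\Delta_{n,K}\ge ct^{-s}n^{1/2}\ge cn^{1/2-s}$.

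*Part (b).* We may assume $n>K$, since otherwise $\tilde\Delta_{n,K}=0$. Let $\tilde\lambda_k$ and $\tilde\phi_k$ be the eigenvalues and rescaled eigenfunctions of $\tilde G$, and write $Z=n^{1/2}(\bar m-m)=\sum_kz_k\tilde\phi_k$. The sample scores are orthonormal under the empirical distribution, and $n^{-1/2}z_k$ is the average of the $k$th of them. Bessel's inequality gives $\sum_kz_k^2\le n$. We must bound the supremum norm of $T=\sum_{k>K}z_k\tilde\phi_k$.

Fix a power of 2, denoted by $t_*$. Let $t$ be the largest power of 2 with $1\le t\le t_*$ and $\tilde\lambda_{K+1}\le t^{-2s-1}$. We apply Lemma A.2 to the empirical distribution.

If $t=t_*$, then $\|T\|_{q,\beta}\le n^{1/2}$ and $\|T\|_2\le n^{1/2}t_*^{-s-1/2}$. Lemma A.1(b) gives $\|T\|_\infty\le Cn^{1/2}t_*^{-s}$.

If $t<t_*$, then $\tilde\lambda_K\ge\tilde\lambda_{K+1}>(2t)^{-2s-1}$, so $t\ge cK$ by Lemma A.2(b). From $F_t^2=\sum_kz_k^2\tilde\lambda_k/(\tilde\lambda_k+t^{-2s-1})$ we obtain

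$$\sum_{k\le K}z_k^2\le CF_t^2,\qquad\|T\|_2^2\le2t^{-2s-1}F_t^2.$$

Write $T=S_tT+(I-S_t)Z-(I-S_t)\sum_{k\le K}z_k\tilde\phi_k$. Lemmas A.1(b) and A.2(a) give

$$\|T\|_\infty\le\|Z-S_tZ\|_\infty+Ct^{-s}F_t.$$

For each fixed $t$, Hoeffding's inequality and Lemma A.1(b) give

$$E\|Z-S_tZ\|_\infty\le Ct^{-s}\sqrt{\log(2t)}\le Ct^{1/2-s}.$$

Summing over the possible values of $t$ and using Proposition 5, we conclude that

$$E\tilde\Delta_{n,K}\le Cn^{1/2}t_*^{-s}+C\sum_{\substack{t=2^j,\ j\ge0\\ cK\le t<t_*}}\Big\{t^{1/2-s}+\Big(\frac tn\sum_{k\le t}k^{-2s}\Big)^{1/2}\Big\}.$$

If $s<1/2$, take $t_*\in(n/2,n]$. Each summand is then at most $Ct^{1/2-s}$, and the total is at most $Cn^{1/2-s}$.

If $s>1/2$, the sum over $k$ is bounded, and the total is at most $C\{n^{1/2}t_*^{-s}+K^{1/2-s}+(t_*/n)^{1/2}\}$. Taking $t_*$ within a factor 2 of $n^{2/(2s+1)}$ gives the stated bound. □
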